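# Asymptotic Theory for Regularization: Nonlinear Case with Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Koistinen (1997) found how much the best deterministic ridge parameter improves the expected risk of one-dimensional linear regression. He left open the nonlinear misspecified case and the choice of the parameter by cross-validation. We treat both at once, for smooth and possibly nonconvex models of any fixed dimension with a nondegenerate risk minimum. We find the exact $n^{-2}$ term of the gain from cross-validated regularization, whether the number of folds is fixed or grows at any rate, up to leave-one-out. This gain generally differs from that of the best deterministic parameter, even when cross-validation estimates that parameter consistently. In Koistinen's Gaussian example every number of folds does worse than no regularization. With skewed data, every number of folds can beat all deterministic choices.

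## 1 INTRODUCTION

Let $Z,Z_1,Z_2,\ldots$ be i.i.d. input-output pairs, $Z=(X,Y)$, with distribution $P$. A network with weights $w\in W\subset\mathbb R^d$ is trained by minimizing

$$(1)\qquad L_n(w)+\lambda Q(w),\qquad L_n(w):=\frac1n\sum_1^n\ell(Z_i,w),$$

where $\ell\ge0$ is a loss, $Q$ is a penalty and $\lambda\ge0$. Write $\hat w_n(\lambda)$ for a global minimizer. Its quality is measured by the risk

$$(2)\qquad r(w):=\mathbb E\,\ell(Z,w),$$

whose minimizer is denoted by $w^*$. The model need not be correctly specified. We study

$$(3)\qquad \operatorname{gain}_n(\lambda):=\mathbb E\,r(\hat w_n(0))-\mathbb E\,r(\hat w_n(\lambda)),$$

where $\lambda$ may depend on the training sample.

Koistinen (1997, Proposition 4) considered $d=1$, $\ell=(y-wx)^2$, $Q=w^2$ and deterministic $\lambda$. He found an explicit constant $\alpha_1$ such that, when $\alpha_1>0$, the choice $\alpha_1/n$ is asymptotically optimal and gains $\alpha_1^2(w^*)^2n^{-2}+O(n^{-5/2})$. Since $\alpha_1$ depends on $P$, this does not tell us what is gained in practice, where $\lambda$ is usually cross-validated.

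Section 2 extends his proposition to nonlinear models, with remainder $O(n^{-3})$. Section 3 contains our main result, Proposition 6, which gives the limit of $n^2\operatorname{gain}_n$ under $K$-fold cross-validation.

The difficulty is that the difference of the two risks in (3) has size $n^{-3/2}$, while its mean has size $n^{-2}$. The limit law of the selected parameter therefore does not determine the gain: its dependence on the fitted weights vanishes asymptotically but still contributes to the leading term. For fixed $K$ the rescaled parameter also stays random in the limit and can have an atom at zero, so we need an expansion for a nonsmooth function of the data.

## 2 REGULARIZATION IN NONLINEAR MODELS

**Assumption 1** *The point $w^*$ is interior to $W$, and $\inf\{r(w):w\in W,\ |w-w^*|\ge\varepsilon\}>r(w^*)$ for every $\varepsilon>0$. The matrix $H:=\nabla^2r(w^*)$ is positive definite, and $q:=\nabla Q(w^*)\ne0$.*

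**Assumption 2** *There is a separable Hilbert space $\mathcal H$ of functions, containing $Q$, in which $\ell(Z,\cdot)$ is a random element with moments of all orders. For some constant $C$ and some closed ball $W_0\subset W$ centered at $w^*$, every $f\in\mathcal H$ satisfies*

$$|f(w)|\le C\|f\|(1+r(w))\quad(w\in W),\qquad \|f\|_{C^5(W_0)}\le C\|f\|.$$

**Assumption 3** *The minimum in (1) is attained, and the minimizers are selected measurably. There are random variables $\bar r_n\ge\sup_{\lambda\ge0}r(\hat w_n(\lambda))$ with $\mathbb E\,\bar r_n^2=O(n^b)$ for some $b\ge0$.*

We use two standard facts. For the first, see (Ledoux and Talagrand, 1991). The second follows by adding the two defining inequalities.

**Fact 1** *Independent centered random elements of a separable Hilbert space satisfy $\|\sum\eta_i\|_{L^p}\le C_p(\sum\|\eta_i\|_{L^p}^2)^{1/2}$ for $p\ge2$. If they are i.i.d. with a finite second moment, the central limit theorem holds.*

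**Fact 2** *If $w_0$ minimizes $f$ and $w_1$ minimizes $f+tg$ with $t>0$, then $g(w_1)\le g(w_0)$.*

Assumptions 2 and 3 cover the following two cases.

*Smooth networks on a compact set $W$.* Take for $\mathcal H$ a Sobolev space of integer order greater than $5+d/2$ on a ball containing $W$. This works, for example, for tanh networks with squared loss and weight decay, when $Z$ has all moments. If the network has finitely many symmetries which are isometries and preserve $W$, $\ell$ and $Q$, replace $W$ by the set of weights at least as close to $w^*$ as to its symmetric copies. No risk or validation error changes.

*Ridge regression on $W=\mathbb R^d$.* Take for $\mathcal H$ the polynomials of degree at most two, and let $s_n$ be the smallest eigenvalue of $\sum_1^nX_iX_i^T$. By Fact 2, $|\hat w_n(\lambda)|^2\le|\hat w_n(0)|^2\le s_n^{-1}\sum_1^nY_i^2$. As $s_n$ is nondecreasing, it suffices that $Z$ have all moments and that $\mathbb E\,s_{n_0}^{-4}<\infty$ for one $n_0$. For $d=1$, Koistinen's Assumption 2 gives the latter with $n_0=9$.

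Put $\delta:=\ell(Z,\cdot)-r$, $\delta_i:=\ell(Z_i,\cdot)-r$ and $\Delta:=L_n-r$. Events hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(n^{-p})$ for every $p$. We write $R_n=O_*(n^{-a})$ if $n^aR_n$ agrees w.o.p. with a sequence bounded in every $L^p$. If also $\mathbb ER_n^2$ grows at most polynomially, then $\mathbb ER_n=O(n^{-a})$ by the Cauchy-Schwarz inequality. Fact 1 gives $\Delta=O_*(n^{-1/2})$, so the event $\mathcal E_n:=\{\|\Delta\|\le n^{-1/4}\}$ holds w.o.p.

All our expansions come from one functional, the penalty evaluated at the minimizer.

**Proposition 1** *Let Assumptions 1–3 hold. Every $f$ in some ball about $r$ in $\mathcal H$ has a unique minimizer $w(f)$ in $W$, and $\theta(f):=Q(w(f))$ has four bounded continuous derivatives on this ball. Within the ball, for every $g\in\mathcal H$,*

$$(4)\qquad \frac{d}{d\lambda}\,g(w(f+\lambda Q))=\theta'(f+\lambda Q)[g],$$

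$$(5)\qquad \theta'(f)[f]=0,\qquad \theta''(f)[f,Q]=-\theta'(f)[Q]=:B(f).$$

*Further, for each small $\lambda_0>0$ there is $\beta>0$ such that on $\mathcal E_n$, for large $n$,*

$$(6)\qquad \min\{L_n(\hat w_n(\lambda)),\,r(\hat w_n(\lambda))\}\ge r(w^*)+\beta\quad\text{for all }\lambda\ge\lambda_0/2.$$

PROOF Shrink $W_0$ so that $\nabla^2r$ is positive definite on it. With $\varepsilon=C\|f-r\|$ we have $|f-r|\le\varepsilon(1+r)$ on $W$. For small $\varepsilon$, therefore, $f$ exceeds $f(w^*)$ outside the interior of $W_0$. It is also strictly convex on $W_0$. Its minimizer is thus the unique zero of $\nabla f$ in $W_0$.

The map $(f,w)\mapsto\nabla f(w)$ is $C^4$. The implicit function theorem gives the asserted smoothness, together with

$$w'(f)[g]=-(\nabla^2f)^{-1}\nabla g,\qquad \theta'(f)[g]=-\nabla Q^T(\nabla^2f)^{-1}\nabla g,$$

evaluated at $w(f)$. The last expression is symmetric in $Q$ and $g$, which proves (4). It vanishes for $g=f$, and differentiating that identity in the direction $Q$ proves (5).

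By Fact 2, applied to $Q+\lambda^{-1}L_n$, the training error $L_n(\hat w_n(\lambda))$ is nondecreasing in $\lambda>0$. At $\lambda_0/2$ it tends, uniformly on $\mathcal E_n$, to $r(w(r+\lambda_0Q/2))$. This exceeds $r(w^*)$, because $q\ne0$ forces $w(r+\lambda_0Q/2)\ne w^*$. Together with $L_n\le r+C\|\Delta\|(1+r)$, this gives (6). □

Derivatives written without a base point are taken at $r$. Define

$$(7)\qquad B:=B(r)=q^TH^{-1}q>0,\qquad \Psi(f):=\frac{\theta''(f)}{B(f)},\qquad \Psi:=\Psi(r),\qquad \alpha:=\mathbb E\,\Psi[\delta,\delta].$$

These quantities are explicit. Differentiate $\nabla(r+tg)(w(r+tg))=0$ twice in $t$. With $x=-H^{-1}\nabla g$ and $u=H^{-1}q$, and all derivatives in $w$ taken at $w^*$, we obtain

$$(8)\qquad \theta'[g]=q^Tx,\qquad \theta''[g,g]=x^T\nabla^2Q\,x-\nabla^3r[u,x,x]-2u^T\nabla^2g\,x.$$

**Proposition 2** *Let Assumptions 1–3 hold and put $\alpha_+=\max(\alpha,0)$. With the supremum taken over deterministic parameters,*

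$$\sup_{\lambda\ge0}\operatorname{gain}_n(\lambda)=\operatorname{gain}_n(\alpha_+/n)+O(n^{-3})=\tfrac12B\alpha_+^2n^{-2}+O(n^{-3}).$$

*Every $\lambda$ whose gain is within $n^{-4}$ of the supremum equals $\alpha_+/n+O(n^{-2})$.*

PROOF Let $J(\lambda):=\mathbb E[r(\hat w_n(\lambda))\mid\mathcal E_n]$. By Assumption 3 it differs from $\mathbb E\,r(\hat w_n(\lambda))$ by $O(n^{-4})$, uniformly in $\lambda$. By (6) we may restrict attention to a small interval $[0,\lambda_0]$. By (5),

$$(9)\qquad -\theta'(L_n)[r]=\theta'(r+\Delta)[\Delta]=\theta'[\Delta]+\theta''[\Delta,\Delta]+\tfrac12\theta'''[\Delta,\Delta,\Delta]+O(\|\Delta\|^4).$$

The four terms have expectations $0$, $B\alpha/n$, $O(n^{-2})$ and $O(n^{-2})$. Conditioning on $\mathcal E_n$ changes them negligibly. Hence (4) gives

$$J'(0)=-B\alpha/n+O(n^{-2}),$$

$$J''(\lambda)=\mathbb E\big[\theta''(r+\Delta+\lambda Q)[r,Q]\,\big|\,\mathcal E_n\big]=B+O(\lambda+n^{-1}),$$

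where the second line uses $\mathbb E\Delta=0$. For small $\lambda_0$ and large $n$ we have $J''\ge B/2$. The minimizer of $J$ is therefore $\lambda^*=\alpha_+/n+O(n^{-2})$, and $J(\lambda)-J(\lambda^*)\ge B(\lambda-\lambda^*)^2/4$. Taylor's formula for $J(0)-J(\lambda)$ completes the proof. □

**Remark** In Koistinen's case, with $\mathbb EX^2=1$, put $U=X^2-1$ and $V=XY-w^*X^2$. Then (8) gives

$$(10)\qquad B=2(w^*)^2,\qquad \theta'[\delta]=2w^*V,\qquad \Psi[\delta,\delta]=(V^2-2w^*UV)/(w^*)^2.$$

Thus $\alpha=\alpha_1$, and we recover his expansion of the gain with a smaller remainder. The proof above uses moments of $\|\delta\|$ only up to order $32+4b$.

For a random parameter a new term appears. Put $\xi:=\theta'[\delta]$ and $\Xi_n:=\sum_1^n\theta'[\delta_i]$.

**Proposition 3** *Let Assumptions 1–3 hold. Suppose that the statistic $\lambda_n\ge0$ satisfies $n\lambda_n=a_n+O_*(n^{-1})$, where $a_n$ is bounded in every $L^p$. Then*

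$$n^2\operatorname{gain}_n(\lambda_n)=\mathbb E[a_n\Xi_n]+B\,\mathbb E\big[a_n\Psi[\sqrt n\Delta,\sqrt n\Delta]\big]-\tfrac12B\,\mathbb Ea_n^2+O(n^{-1/2}).$$

PROOF On $\mathcal E_n$, the derivative of $\lambda\mapsto r(\hat w_n(\lambda))$ at zero is the negative of (9). The second derivative is $B+O(\|\Delta\|+\lambda)$ on $[0,\lambda_0]$. Since $\Xi_n=O_*(n^{1/2})$, Taylor's formula gives

$$n^2\{r(\hat w_n(0))-r(\hat w_n(\lambda_n))\}=a_n\Xi_n+na_n\theta''[\Delta,\Delta]-\tfrac12Ba_n^2+O_*(n^{-1/2}).$$

Assumption 3 allows us to take expectations. □

## 3 CROSS-VALIDATED REGULARIZATION

Let $n=Km$ with $2\le K\le n$, and split the sample into $K$ folds of size $m$. Let $L_{(j)}$ be the average loss on fold $j$ and $L_{(-j)}$ the average loss on the other folds. Put

$$\operatorname{CV}(\lambda):=\frac1K\sum_{j=1}^KL_{(j)}(\hat w_{(-j)}(\lambda)),$$

where $\hat w_{(-j)}(\lambda)$ minimizes $L_{(-j)}+\lambda Q$. Let $\hat\lambda_n\ge0$ be any statistic which minimizes $\operatorname{CV}$ over all of $[0,\infty)$ whenever the minimum is attained. The network is then retrained on the whole sample with parameter $c\hat\lambda_n$, where $c>0$ is fixed. The usual choice is $c=1$. For fixed $K$, the choice $c=(K-1)/K$ corresponds to using sums of losses in place of averages.

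Define $G_{jn}:=\sqrt m(L_{(j)}-r)$, let $\bar G_n$ be their average, and put

$$e_j:=\sqrt n(L_n-L_{(-j)})=\frac{\sqrt K}{K-1}(G_{jn}-\bar G_n).$$

Then $\sum e_j=0$, $\sqrt n\Delta=\sqrt K\bar G_n$ and $L_{(j)}=L_{(-j)}+Kn^{-1/2}e_j$. Fact 1 gives $\|e_j\|_{L^p}=O(K^{-1/2})$. Hence the sums $\sum_j\|e_j\|^i$, $i\ge2$, are bounded in every $L^p$, uniformly in $K$. So are

$$S_n:=\sum_j\Psi[e_j,e_j],\qquad T_n:=\sum_j\Psi'[\sqrt n\Delta][e_j,e_j]-\frac1{2B}\sum_j\theta'''[e_j,e_j,e_j].$$

Here the bilinear form $\Psi'[g]$ is the derivative of $\Psi(\cdot)$ at $r$ in the direction $g$.

**Proposition 4** *Let Assumptions 1–3 hold. For any sequence $K=K_n$,*

$$n\hat\lambda_n=(S_n+n^{-1/2}T_n)_++O_*(n^{-1}).$$

PROOF By Fact 1 and a union bound, w.o.p.

$$\max_j\|L_{(-j)}-r\|\le n^{-1/4},\qquad \frac1K\sum_j\|L_{(j)}\|\le\mathbb E\|\ell(Z,\cdot)\|+1.$$

We work on this event. It is contained in $\mathcal E_n$, and on it $\operatorname{CV}(0)=r(w^*)+O(n^{-1/4})$.

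We first exclude large parameters. With $\lambda'=\lambda(K-1)/K$,

$$L_{(-j)}+\lambda Q+\frac{L_{(j)}}{K-1}=\frac K{K-1}(L_n+\lambda'Q).$$

Fact 2 gives $L_{(j)}(\hat w_{(-j)}(\lambda))\ge L_{(j)}(\hat w_n(\lambda'))$, and averaging gives $\operatorname{CV}(\lambda)\ge L_n(\hat w_n(\lambda'))$. By (6), $\operatorname{CV}(\lambda)>\operatorname{CV}(0)$ for all $\lambda\ge\lambda_0$ once $n$ is large.

On $[0,\lambda_0]$, formula (4) gives

$$\operatorname{CV}'(\lambda)=\frac1K\sum_j\theta'(L_{(-j)}+\lambda Q)[L_{(j)}].$$

In particular $|\operatorname{CV}''(\lambda)-\operatorname{CV}''(0)|\le C\lambda$. Now use (5) and expand about $L_n$. The terms linear in the $e_j$ cancel, leaving

$$\begin{aligned}
-n\operatorname{CV}'(0)&=-\sqrt n\sum_j\theta'(L_n-n^{-1/2}e_j)[e_j]\\
&=\sum_j\theta''(L_n)[e_j,e_j]-\frac1{2\sqrt n}\sum_j\theta'''(L_n)[e_j,e_j,e_j]+O_*(n^{-1}),\\
\operatorname{CV}''(0)&=\frac1K\sum_jB(L_n-n^{-1/2}e_j)+\frac1{\sqrt n}\sum_j\theta''(L_n-n^{-1/2}e_j)[e_j,Q]\\
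&=B(L_n)+O_*(n^{-1}).
\end{aligned}$$

If $\lambda_0$ is small, then w.o.p. $\operatorname{CV}''\ge B/2$ on $[0,\lambda_0]$. The global minimizer then exists, is unique, and equals $(-\operatorname{CV}'(0))_+/\operatorname{CV}''(\tilde\lambda)$ for some $\tilde\lambda\in[0,\hat\lambda_n]$. It follows that $\hat\lambda_n=O_*(n^{-1})$, and hence that $\operatorname{CV}''(\tilde\lambda)=B(L_n)+O_*(n^{-1})$. Divide, use $\Psi(L_n)=\Psi+\Psi'[\Delta]+O_*(n^{-1})$, and replace $L_n$ by $r$ in the cubic term. □

To apply Proposition 3 we need the limit of $\mathbb E[(S_n)_+\Xi_n]$. As $\Xi_n$ has size $\sqrt n$, this calls for one term beyond the central limit theorem. The next proposition supplies it, without any density or nonlattice condition.

Let $\zeta\in\mathbb R^k$ have mean zero, identity covariance and moments of all orders. Fix $a\in\mathbb R^k$ and a nonzero quadratic form $\psi$ on $\mathbb R^k$. For $y=(y_1,\ldots,y_K)\in(\mathbb R^k)^K$ put

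$$(11)\qquad s(y):=\frac K{(K-1)^2}\Big\{\sum_j\psi(y_j)-K\psi(\bar y)\Big\},\qquad h(y):=\sum_ja^Ty_j,\qquad \phi:=h\,s_+.$$

The expression in braces equals $\sum_j\psi(y_j-\bar y)$. Let $z_1,\ldots,z_m$ be independent, each consisting of $K$ independent copies of $\zeta$, and put $\Sigma_l:=m^{-1/2}(z_1+\cdots+z_l)$. Finally, for small $t$ let $\Gamma_t$ have $K$ independent $N(0,I+tM)$ blocks, where $M:=\mathbb E[(a^T\zeta)\zeta\zeta^T]$.

**Proposition 5** *(a) If $K$ is fixed and $m\to\infty$, then*

$$\sqrt m\,\mathbb E\,\phi(\Sigma_m)\to\frac d{dt}\,\mathbb E\,s(\Gamma_t)_+\Big|_{t=0}.$$

*(b) If $\mathbb E\,\psi(\zeta)<0$, then $\sup_{m\ge1}\sqrt m\,|\mathbb E\,\phi(\Sigma_m)|\to0$ as $K\to\infty$.*

PROOF We use the replacement method of Lindeberg (1922). Throughout, $C$ denotes a quantity independent of $m$ and bounded by a fixed power of $K$. Such bounds hold because the dimension is $kK$ and the nonzero eigenvalues of $s$ are those of $\psi$ times $K/(K-1)^2$.

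Let $\Gamma,\Gamma'$ be standard normal vectors, independent of each other and of the $z_i$. Call $y$ a *hybrid* if it is distributed as $c_0\Gamma+\sum_1^mc_iz_i$, where $|c_i|\le m^{-1/2}$ for $i\ge1$ and $\sigma^2(y):=\sum_0^mc_i^2\le1$. Let $\pi_K$ be the supremum of $\mathbb P(s(y)>0)$ over all $m$ and all hybrids.

The blocks of a hybrid are i.i.d. and centered, with covariance $\sigma^2I$ and, by Fact 1, $L^p$ norms $O(\sigma)$. If $\sigma>0$, then (11) and Fact 1 show that $s(y)/\sigma^2$ is within $O(K^{-1/2})$ of $\mathbb E\psi(\zeta)$ in every $L^p$. Hence

$$(12)\qquad \pi_K=O(K^{-p})\text{ for every }p,\quad\text{if }\mathbb E\,\psi(\zeta)<0.$$

*Step 1: sign changes are rare.* Let $\chi(x,y)$ indicate that exactly one of $s(x)$, $s(y)$ is positive. Let $m^{-1/2}\le\tau\le1$, and let $x,y$ be possibly dependent hybrids with $\|x-y\|_{L^2}\le C\tau$ and $\sigma^2(y)\ge1-2\tau^2$. We claim that

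$$(13)\qquad \{\mathbb E\,\chi(x,y)\}^{1/2}\le C\pi_K^{1/4}\tau^{1/32}.$$

Since $\mathbb E\chi\le2\pi_K$, it suffices to prove $\mathbb E\chi\le C\tau^{1/8}$. We may assume $\tau<1/2$, so that $\sigma^2=\sigma^2(y)\ge1/2$.

Take a smooth function lying between the indicators of $[-1,1]$ and $[-2,2]$, and compose it with $s/\varepsilon$, where $\varepsilon\le1$. The third derivative of the composition at $y$ is at most $C\varepsilon^{-3}(1+|y|)^3$. Replacing the $z_i$ by normal vectors one at a time therefore gives

$$\mathbb P(|s(y)|\le\varepsilon)\le\mathbb P(|s(\sigma\Gamma)|\le2\varepsilon)+C\varepsilon^{-3}m^{-1/2}\le C\varepsilon^{1/2}+C\varepsilon^{-3}\tau.$$

For the last inequality, diagonalize $s$ and condition on all coordinates except one with a nonzero eigenvalue. Markov's inequality gives $\mathbb P(|s(x)-s(y)|>\varepsilon)\le C\tau/\varepsilon$. As $\chi=1$ implies $|s(y)|\le|s(x)-s(y)|$, the choice $\varepsilon=\tau^{1/4}$ proves the claim.

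*Step 2: replacement.* Put $\phi_\tau(y):=\mathbb E\,\phi(y+\tau\Gamma)$ and $\tau_i:=\sqrt{i/m}$. The mean of the blocks of $\Gamma$ is independent of their deviations from it, so $\mathbb E\phi(\Gamma)=0$. Telescoping gives $\mathbb E\phi(\Sigma_m)=\sum_0^{m-1}D_i$, where

$$D_i:=\mathbb E\big[\phi_{\tau_i}(\Sigma_{m-1-i}+z_m/\sqrt m)-\phi_{\tau_i}(\Sigma_{m-1-i}+\Gamma'/\sqrt m)\big].$$

For any base point $y$ we can write

$$(14)\qquad \phi(x)=1_{\{s(y)>0\}}h(x)s(x)+R(x,y),\qquad |R(x,y)|\le|h(x)|\,|s(x)-s(y)|\,\chi(x,y).$$

For $D_0$ take $y=\Sigma_{m-1}$. The cubic polynomial in (14) contributes at most $C\pi_Km^{-3/2}$, since $z_m$ and $\Gamma'$ have the same first two moments. Bound the remainder by the Cauchy-Schwarz inequality and (13) with $\tau=m^{-1/2}$. The result is

$$(15)\qquad \sqrt m\,|D_0|\le C\pi_K^{1/4}m^{-1/64}.$$

For $i\ge1$, Taylor's formula gives

$$(16)\qquad m^{3/2}D_i=\frac12\int_0^1(1-u)^2\{A_i(u,z_m)-A_i(u,\Gamma')\}\,du,$$

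where $A_i(u,z):=\mathbb E\,\nabla^3\phi_{\tau_i}(\Sigma_{m-1-i}+uz/\sqrt m)[z,z,z]$. Convolve (14) with the normal kernel, keeping the base point fixed, and differentiate the kernel in the remainder term. This shows that

$$\|\nabla^3\phi_\tau(y)\|\le C\,1_{\{s(y)>0\}}+C\tau^{-3}\,\mathbb E\big[|R(y+\tau\Gamma,y)|(1+|\Gamma|)^3\big].$$

In (16), both $y=\Sigma_{m-1-i}+uz/\sqrt m$ and $x=y+\tau_i\Gamma$ are hybrids, and $\sigma^2(y)\ge1-2\tau_i^2$. Also $s(x)-s(y)$ is at most $C\tau_i$ in any given $L^p$ norm. The Cauchy-Schwarz inequality and (13) yield

$$(17)\qquad m^{3/2}|D_i|\le C\pi_K^{1/2}+C\pi_K^{1/4}\tau_i^{-2+1/32}\le C\pi_K^{1/4}(i/m)^{-63/64}.$$

Summing (15) and (17) gives $\sqrt m\,|\mathbb E\phi(\Sigma_m)|\le C\pi_K^{1/4}$. By (12), this proves (b).

*Step 3: the limit.* Fix $K$ and let $i/m\to t\in(0,1)$. For $\tau$ bounded away from zero, $\nabla^3\phi_\tau(y)$ is jointly continuous and grows polynomially in $y$. Moreover $\mathbb E\nabla^3\phi_{\sqrt t}(\sqrt{1-t}\,\Gamma)=\nabla^3\phi_1(0)$. The central limit theorem and (16) give

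$$m^{3/2}D_i\to\Lambda:=\tfrac16\,\mathbb E\,\nabla^3\phi_1(0)[z_1,z_1,z_1].$$

By (15), (17) and dominated convergence, $\sqrt m\,\mathbb E\phi(\Sigma_m)\to\Lambda$.

To identify $\Lambda$, first replace $s_+$ by its convolution $F$ with a normal kernel. Then $F$ is smooth, and it is invariant under a common shift of the blocks. The product rule gives

$$\Lambda=\tfrac16\,\mathbb E\big[h(\Gamma)\nabla^3F(\Gamma)[z_1,z_1,z_1]\big]+\tfrac12\,\mathbb E\big[h(z_1)\nabla^2F(\Gamma)[z_1,z_1]\big].$$

The first term vanishes, because shift invariance makes $\nabla^3F(\Gamma)$ independent of $h(\Gamma)$. The matrix $\mathbb E[h(z_1)z_1z_1^T]$ is block diagonal with blocks $M$. By the heat equation, the second term is therefore $\frac d{dt}\mathbb EF(\Gamma_t)$ at $t=0$. Both $\Lambda$ and this derivative are integrals of $F$ against a polynomial times the normal density. Their equality thus persists when the width of the kernel tends to zero. □

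We can now describe the limit of the gain. Let $G_1,G_2,\ldots$ be independent centered Gaussian elements of $\mathcal H$ with the covariance of $\delta$, and let $\bar G$ be the mean of the first $K$. Put

$$(18)\qquad S:=\frac K{(K-1)^2}\sum_{j=1}^K\Psi[G_j-\bar G,G_j-\bar G]\quad\text{if $K$ is fixed},\qquad S:=\alpha\quad\text{if }K\to\infty.$$

By (8), for fixed $K$ this is a quadratic form in finitely many normal variables, with mean $\alpha K/(K-1)$.

Let $P_t$ have density proportional to $(1+t\xi/2)^2$ with respect to $P$, so that its score at $t=0$ is $\xi$. Its risk function is

$$r_t=r+tv+O(t^2),\qquad v:=\mathbb E[\xi\delta].$$

For small $t$, define $\alpha(t)$ and $S(t)$ as in (7) and (18), with $P_t$ in place of $P$. Put $\mu(t):=\mathbb E\,S(t)_+$.

**Proposition 6 (main result)** *Let Assumptions 1–3 hold. Let $n\to\infty$, with $K\ge2$ either fixed or tending to infinity at any rate, including $K=n$. Suppose that $S$ is not almost surely zero, which is automatic if $\alpha\ne0$. Then $n\hat\lambda_n$ converges in distribution to $S_+$, the derivative $\mu'(0)$ exists, and for every $c>0$*

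$$(19)\qquad n^2\operatorname{gain}_n(c\hat\lambda_n)\to\tfrac12B\alpha^2-\tfrac12B\,\mathbb E(cS_+-\alpha)^2+c\,\mu'(0).$$

*In particular, when $K\to\infty$ and $c=1$, the limit is zero if $\alpha<0$. If $\alpha>0$ it is $\frac12B\alpha^2+\alpha'(0)$, where*

$$(20)\qquad \alpha'(0)=\mathbb E\big[\xi\,\Psi[\delta,\delta]\big]+\mathbb E\,\Psi'[v][\delta,\delta].$$

PROOF A nonzero Gaussian quadratic form has no atoms, so $\mathbb P(S=0)=0$ in both regimes. We will use the following observation. Suppose that $(x_n,y_n,u_n)\to(x,y,u)$ in distribution, $\mathbb P(x=0)=0$, $y_nu_n$ is uniformly integrable and $t_n\to0$. Then

$$(21)\qquad t_n^{-1}\,\mathbb E\big[\{(x_n+t_ny_n)_+-(x_n)_+\}u_n\big]\to\mathbb E\big[1_{\{x>0\}}yu\big].$$

Indeed, the difference quotient is bounded by $|y_n|$, and it equals $1_{\{x_n>0\}}y_n$ when $|x_n|>|t_ny_n|$.

Put $a_n:=(S_n+n^{-1/2}T_n)_+$. We will show that

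$$(22)\qquad (S_n,\sqrt n\Delta)\to(S,G_0)\text{ in distribution},\qquad \mathbb E[a_n\Xi_n]\to\mu'(0),$$

where $G_0$ is distributed as $G_1$ and is independent of $S$. Proposition 4 then gives the limit law of $n\hat\lambda_n$. Since all moments are bounded, Proposition 3 applied to $ca_n$ gives the limit

$$c\mu'(0)+cB\alpha\,\mathbb ES_+-\tfrac12c^2B\,\mathbb ES_+^2,$$

which equals (19). To prove (22), write

$$\mathbb E[a_n\Xi_n]=I_n+I_n',\qquad I_n:=\mathbb E[(S_n)_+\Xi_n],\qquad I_n':=\mathbb E[(a_n-(S_n)_+)\Xi_n].$$

By (8), $\theta'[g]$ and $\Psi[g,g]$ depend only on $(\nabla g(w^*),\nabla^2g(w^*))$. For $g=\delta$, choose linear coordinates on the span of the support of this vector so that it has identity covariance, and call the result $\zeta$. Then $\xi=a^T\zeta$ and $\Psi[\delta,\delta]=\psi(\zeta)$ for some vector $a$ and some nonzero quadratic form $\psi$. In the notation of Proposition 5,

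$$(23)\qquad I_n=\sqrt m\,\mathbb E\,\phi(\Sigma_m).$$

*Fixed $K$.* The $G_{jn}$ converge jointly in distribution to the $G_j$, and $G_0:=\sqrt K\bar G$ is independent of $\tilde e_j:=\sqrt K(G_j-\bar G)/(K-1)$, $j\le K$. This gives the first part of (22). By (21), with $u_n=n^{-1/2}\Xi_n=\theta'[\sqrt n\Delta]$,

$$I_n'\to\mathbb E\Big[1_{\{S>0\}}\,\theta'[G_0]\sum_j\Big(\Psi'[G_0][\tilde e_j,\tilde e_j]-\frac1{2B}\theta'''[\tilde e_j,\tilde e_j,\tilde e_j]\Big)\Big].$$

Integrate over $G_0$, using $\mathbb E\,\theta'[G_0]=0$ and $\mathbb E[\theta'[G_0]G_0]=v$. Together with (23) and Proposition 5(a), this gives

$$(24)\qquad \mathbb E[a_n\Xi_n]\to\frac d{dt}\,\mathbb E\,s(\Gamma_t)_+\Big|_{t=0}+\mathbb E\Big[1_{\{S>0\}}\sum_j\Psi'[v][\tilde e_j,\tilde e_j]\Big].$$

It remains to recognize the right side as $\mu'(0)$. Let $S^0(t)$ be formed from the same Gaussian elements as $S(t)$, but with $\Psi$ in place of $\Psi(r_t)$. Under $P_t$ the covariance of $\zeta$ is $I+tM+O(t^2)$. A Gaussian expectation of a polynomially bounded function depends smoothly on a nonsingular covariance matrix. So the derivative of $\mathbb E\,S^0(t)_+$ at zero is the first term of (24).

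Next, $\Psi(r_t)=\Psi+t\Psi'[v]+O(t^2)$. The covariance operator of the loss under $P_t$ converges in trace norm as $t\to0$, so the Gaussian elements converge in distribution, with bounded moments. By (21), $t^{-1}\mathbb E[S(t)_+-S^0(t)_+]$ tends to the second term of (24). This proves (22).

*Growing $K$.* Let $\mathcal A$ be a bounded symmetric bilinear map with values in a separable Hilbert space. Then

$$(25)\qquad \sum_j\mathcal A[e_j,e_j]=\frac K{(K-1)^2}\Big\{\sum_j\mathcal A[G_{jn},G_{jn}]-\mathcal A[\sqrt n\Delta,\sqrt n\Delta]\Big\}.$$

By Fact 1 this is within $O(K^{-1/2})$ of $\mathbb E\mathcal A[\delta,\delta]$ in every $L^p$. Taking $\mathcal A=\Psi$ gives $S_n\to\alpha$, and hence the first part of (22).

Next take $\mathcal A[f,g]=\Psi'[\,\cdot\,][f,g]$, with values in the dual of $\mathcal H$. The cubic term of $T_n$ is $O(K^{-1/2})$ in every $L^p$. Hence $T_n$ differs by a term tending to zero from the linear functional $g\mapsto\mathbb E\,\Psi'[g][\delta,\delta]$ evaluated at $\sqrt n\Delta$. By (21),

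$$I_n'\to1_{\{\alpha>0\}}\,\mathbb E\,\Psi'[v][\delta,\delta].$$

If $\alpha<0$, then $I_n\to0$ by (23) and Proposition 5(b). If $\alpha>0$, write $(S_n)_+=S_n+(-S_n)_+$ and apply Proposition 5(b) to $-\psi$. This gives $I_n=\mathbb E[S_n\Xi_n]+o(1)$. With $\mathcal A=\Psi$, each of the $K+1$ quadratic forms in the braces of (25) has covariance exactly $\mathbb E[\xi\Psi[\delta,\delta]]$ with $\Xi_n$. Therefore

$$\mathbb E[S_n\Xi_n]=\frac K{K-1}\,\mathbb E\big[\xi\,\Psi[\delta,\delta]\big].$$

Finally, differentiating $\alpha(t)=\mathbb E_{P_t}\Psi(r_t)[\ell(Z,\cdot)-r_t,\ell(Z,\cdot)-r_t]$ gives (20). Thus $I_n+I_n'\to1_{\{\alpha>0\}}\alpha'(0)=\mu'(0)$. □

**Remark** For $\alpha>0$, the first term of (19) is the best deterministic gain. The second is the cost of missing $\alpha$. The third comes from using the same data to choose the parameter and to fit the weights. It can have either sign, and it remains for leave-one-out, although there $n\hat\lambda_n\to\alpha$.

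Consider the correctly specified version of Koistinen's model, under our assumptions:

$$Y=w^*X+\epsilon,\qquad \mathbb EX^2=1,\qquad \mathbb E\epsilon=0,\qquad \mathbb E\epsilon^2=\sigma^2>0,$$

with $\epsilon$ independent of $X$. Put $\kappa=\mathbb EX^3\,\mathbb E\epsilon^3$, $\omega^2=\operatorname{Var}X^2$ and $\rho=(\mathbb EV^2)^{1/2}/|w^*|=\sigma/|w^*|$. By (10), for fixed $K$ the variable $S$ is distributed as

$$\frac K{(K-1)^2}\big(\rho^2|N|^2-2\rho\,\omega\,N^TN'\big),$$

where $N,N'$ are independent standard normal vectors in $\mathbb R^{K-1}$.

Here $\xi=2w^*X\epsilon$. Along $P_t$, with $U$ and $V$ redefined for each $t$, the quantities $\mathbb EX^2$, $\mathbb EU^2$ and $\mathbb EUV$ have derivative zero at $t=0$. The derivatives of $w^*$ and $\mathbb EV^2$ are $2w^*\sigma^2$ and $2w^*\kappa$. Thus $\log\rho$ has derivative $w^*\kappa/\sigma^2-2\sigma^2$. Also

$$\rho\,\frac{\partial}{\partial\rho}\,\mathbb ES_+=\mathbb ES_++\nu,\qquad \nu:=\frac{K\rho^2}{(K-1)^2}\,\mathbb E\big[|N|^21_{\{S>0\}}\big]>0.$$

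For $K\to\infty$ the same holds with $S=\nu=\rho^2$. In both regimes (19) becomes

$$(26)\qquad c\Big\{\frac{w^*\kappa}{\sigma^2}(\mathbb ES_++\nu)-2\sigma^2\nu\Big\}-c^2(w^*)^2\,\mathbb ES_+^2.$$

If $w^*\kappa\le0$, as happens when the input or the noise is symmetric, then (26) is negative. Cross-validation is then asymptotically worse than no regularization for every number of folds and every $c$. On the other hand, $w^*\kappa$ can be made arbitrarily large while $w^*$, $\sigma$ and $\omega$ stay fixed. So for every number of folds there are distributions for which cross-validation beats the best deterministic parameter.

In Koistinen's numerical example, $X$ and $\epsilon$ are standard normal and $w^*=1$. For $K=3$, $S$ is distributed as $3E_1-\frac32E_2$ with independent standard exponential variables, so $\mathbb ES_+^2=12$. Weighting by $|N|^2$ gives $\nu=\frac32\mathbb P(t_4<1/\sqrt2)=\frac{10}9$, where $t_4$ is a Student variable with four degrees of freedom. With $c=1$ we obtain:

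| Choice of parameter | Limit of $n^2\operatorname{gain}_n$ |
|---|---|
| Best deterministic | $1$ |
| Leave-one-out, or any $K\to\infty$ | $-3$ |
| Three folds | $-128/9$ |

## 4 DISCUSSION

We have found the leading term of the gain (3) for cross-validated regularization in nonlinear, misspecified models. The parameter is the actual global minimizer of the cross-validation criterion, and no convexity is assumed. For regular models this answers both questions raised at the end of (Koistinen, 1997).

For deterministic parameters, the orders $n^{-1}$ and $n^{-2}$ are known well beyond the scalar linear case. Larsen and Hansen (1994) study the optimal parameter for correctly specified networks. Gotoh, Kim and Lim (2021) study the analogous question for distributionally robust and optimistic optimization, and Lam and Wang (2026) treat general perturbations of empirical risk minimization, including regularization. We therefore regard Proposition 2 as a benchmark with a sharper remainder, and do not claim its leading term as new.

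For data-dependent parameters, Amari and Murata (1997) compare empirical Bayes, description length and information criterion choices asymptotically. Watanabe (2015) shows that Bayesian leave-one-out cross-validation asymptotically selects the hyperparameter minimizing the average generalization loss, though not the random one. Dæhlen, Hjort and Hobæk Haff (2026) derive the first-order limit distribution of estimators tuned by leave-one-out, a scale on which the gain (3) is invisible.

The closest result we know is that of Ju, Wahlberg and Hjalmarsson (2025). They compute the $n^{-2}$ term of the mean squared error in a correctly specified linear model with fixed design and Gaussian noise. Their hyperparameter estimators, which include generalized cross-validation and may be vector valued, are differentiable and have deterministic limits. Their formula already contains a covariance term of the same kind as $\alpha'(0)$. Proposition 6 allows nonlinear models, random design, misspecification and non-Gaussian data. It also covers $K$-fold cross-validation, whose limit is random and nonsmooth.

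Expansions of expectations of smooth functions under moment conditions alone go back to Götze and Hipp (1978). Proposition 5 is in that spirit. Its direct proof handles the corner of the positive part and keeps track of the dependence on $K$.

Our results require fixed dimension, a nonsingular Hessian, $\nabla Q(w^*)\ne0$ and equal folds. We have assumed moments of all orders, which is more than Koistinen requires. Proposition 6 also leaves out the degenerate case $S\equiv0$, which for growing $K$ means $\alpha=0$. Singular networks and the simultaneous tuning of several penalties are natural next cases.
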